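\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.4cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{nota}[thm]{Notation}
\newtheorem{exam}[thm]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\An}{An}
\newcommand{\cau}{\mathsf{Cau}}
\newcommand{\moi}{\mathbf{I}}

\title[A coin-tossing proof of the generic do-calculus]
{Causal effects, coin tosses, and the generic do-calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Yin and Zhang proved that a causal effect in the free Markov category of a
directed acyclic graph decomposes exactly when a trek-separation condition
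holds. We give a short proof that needs neither a theory of diagram surgeries
nor a normal form for morphisms. The separation condition says that two sets
$A$, $B$ of ancestors are disjoint. If they are, the two sides of the
decomposition are the same network. Conversely, in one fixed model built from
fair coins, the two sides give a certain event the probabilities
$2^{-|A\cup B|}$ and $2^{-|A|-|B|}$. The same count proves the other two rules
of the generic do-calculus, together with their converses, and determines all
conditionals of causal effects.
\end{abstract}

\maketitle

\section{Introduction}

A directed acyclic graph (DAG) can serve as the causal structure of
probabilistic, deterministic, or possibilistic models. What these models share
can be recorded in a category generated by one formal mechanism for each
vertex, a model being a functor out of that category \cite{Fong,JKZ}. Yin and
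Zhang \cite{YZ} showed that a core part of Pearl's do-calculus \cite{Pearl95}
already holds at this formal level. Their main theorem states that the effect of
$u$ on $v$ and $w$ splits into the effect of $u$ on $v$, followed by the effect
of $v$ and $u$ on $w$, if and only if $u$ blocks all proper backward treks from
$v$ to $w$. Two companion theorems treat screening-off and conditional
independence.

The harder half of the theorem is necessity, where one must show that no
sequence of applications of the axioms turns one string diagram into another.
The proof in \cite{YZ} rests on Lemma~4.2 there, which supplies compatible
bijections between certain nodes, directed paths, and splitter paths of any two
diagrams of a morphism. That lemma is imported from a separate theory of
surgeries on diagrams; see \cite{Yin} for the graphical construction of free
Markov categories. One could instead compare normal forms in the hypergraph
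description of Fritz and Liang \cite{FL}, but the work then lies in constructing
their category and proving that it is free. The categorical $d$-separation
theorem of Fritz and Klingler \cite{FK} is closely related, but it concerns
models in categories with conditionals, which the free category generally lacks.

In this paper we replace that machinery by the calculation of one probability.
Let every mechanism toss a fair coin, and let it output $1$ exactly when its
coin and all its inputs are $1$. If all inputs of a causal effect are $1$, then
all its outputs are $1$ with probability $2^{-m}$, where $m$ is the number of
its mechanisms. An unblocked backward trek makes the proposed decomposition use
some mechanism twice, so the probability comes out too small. For sufficiency we
compare two diagrams, as Yin and Zhang do, with an identity between sets of
ancestors in place of their case analysis.

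The ingredients have a history. The coin model is a noisy-AND, or conjunctive,
Bayesian network \cite{Pearl88,BES}, and the product formula for the probability
that an ancestral set is all ones appears in the proof of
\cite[Theorem~10]{BES}. Witnessing models are the classical way to prove
completeness of $d$-separation \cite{GP,Meek}, and expressing separation through
ancestral sets is also classical \cite{LDLL}. Regarding a tree of duplicates as
a single wire, and deleting boxes whose outputs are discarded, are standard
devices \cite{FL,FK,LT}. Our contribution is the observation that a single
matrix entry of the conjunctive model counts mechanisms, and that this count
suffices for all three theorems.

Sections~\ref{sec:markov} and~\ref{sec:causal} recall the definitions.
Section~\ref{sec:proof} proves the main theorem from three short lemmas and then
derives its companions. Section~\ref{sec:more} draws some further consequences,
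among them a statement about conditionals whose proof was deferred in \cite{YZ}.

\section{Markov categories and string diagrams}\label{sec:markov}

We write all monoidal categories as if they were strict.

\begin{defn}[\cite{Fritz}]
A \emph{Markov category} is a symmetric monoidal category, with unit $\moi$ and
symmetry $\sigma$, in which every object $X$ carries a \emph{duplicate}
$\delta_X:X\to X\otimes X$ and a \emph{discard} $\epsilon_X:X\to\moi$. These
satisfy the comonoid laws
\begin{equation}\label{eq:comonoid}
(\delta_X\otimes 1_X)\circ\delta_X=(1_X\otimes\delta_X)\circ\delta_X,\quad
(1_X\otimes\epsilon_X)\circ\delta_X=1_X,\quad
\sigma_{XX}\circ\delta_X=\delta_X.
\end{equation}
The duplicate and discard of a product are formed factor by factor, with
$\delta_\moi=\epsilon_\moi=1_\moi$, and every $f:X\to Y$ satisfies
\begin{equation}\label{eq:discard}
\epsilon_Y\circ f=\epsilon_X.
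\end{equation}
\end{defn}

A \emph{string diagram} is a finite acyclic network with wires labelled by
objects, nodes labelled by morphisms of matching types, and ordered inputs and
outputs. Crossings of wires are not nodes. We use the basic fact that makes this
notation meaningful: in a symmetric monoidal category, composing the nodes of
such a network gives a morphism that does not depend on how the network is drawn
\cite[Chapter~2]{JS}. This is the only outside result used in our proofs, and it
is already needed to define causal effects.

\begin{rem}\label{rem:tree}
Consider a tree of duplicates and discards with one input $X$ and $n$ outputs.
By the second and third laws in \eqref{eq:comonoid}, it reduces to $\epsilon_X$
if $n=0$ and to a tree without discards otherwise. By the first and third laws,
the shape of the latter tree and the order of its outputs are immaterial. So the
morphism $X\to X^{\otimes n}$ it represents depends only on $n$. We call any
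such tree a \emph{multiplier}.
\end{rem}

\begin{nota}
For $f:Z\to X$, $f':Z\to Y$, and $g:X\otimes Z\to Y$, define morphisms
$Z\to X\otimes Y$ by
\[
f\rhd g=(1_X\otimes g)\circ(\delta_X\otimes 1_Z)\circ(f\otimes 1_Z)\circ\delta_Z,
\qquad
\langle f,f'\rangle=(f\otimes f')\circ\delta_Z.
\]
The \emph{marginals} of $h:Z\to X\otimes Y$ are
$h_X=(1_X\otimes\epsilon_Y)\circ h$ and $h_Y=(\epsilon_X\otimes 1_Y)\circ h$.
If $h=h_X\rhd g$, then $g$ is a \emph{conditional} of $h$ over $X$. If
$h=\langle h_X,h_Y\rangle$, then $X$ and $Y$ are \emph{conditionally independent
given $Z$ over $h$}.
\end{nota}

\begin{exam}\label{ex:stoch}
Finite sets and stochastic matrices form a Markov category $\mathsf{FinStoch}$,
under matrix multiplication and the Kronecker product. Duplicates copy a value
and discards forget it. The two products describe independent random operations
performed in sequence and in parallel. Hence the matrix of a string diagram
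gives the law of its outputs when each node is run with its own independent
randomness. In particular,
\begin{equation}\label{eq:entries}
(f\rhd g)(x,y\mid z)=f(x\mid z)\,g(y\mid x,z),\qquad
\langle f,f'\rangle(x,y\mid z)=f(x\mid z)\,f'(y\mid z).
\end{equation}
\end{exam}

\section{Causal theories and their effect morphisms}\label{sec:causal}

\subsection{The causal theory of a DAG}
Fix a finite DAG $G$ with vertex set $V$, and a topological order on $V$, so
that parents precede children. A \emph{variable} is a word over $V$; it is
\emph{singular} if no letter is repeated. We apply set notation to a singular
variable through its set of letters. For $i\in V$, let $\pa(i)$ be a singular
variable listing the parents of $i$.

The \emph{causal theory} $\cau(G)$ is the free Markov category on the objects
$i\in V$ and the \emph{mechanisms} $\kappa_i:\pa(i)\to i$. Its objects are the
variables, multiplied by concatenation. Its morphisms are the formal composites
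and products of mechanisms, duplicates, discards, symmetries, and identities,
modulo the axioms of a Markov category. From now on, wires in string diagrams
are labelled by vertices, and nodes by the morphisms $\kappa_i$, $\delta_i$,
$\epsilon_i$ with $i\in V$. Every morphism has such a diagram.

Since the axioms hold in $\mathsf{FinStoch}$, any choice of a finite set for
each vertex and a stochastic matrix of the right type for each mechanism extends
to a structure-preserving functor $\cau(G)\to\mathsf{FinStoch}$.

\subsection{Ancestors and causal effects}
Let $t$, $x$ be disjoint singular variables, and let $G-t$ be the graph obtained
by deleting the vertices of $t$. Allowing paths of length zero, put
\[
\An_t(x)=\{\,i\in V\smallsetminus t : \text{there is a directed path in $G-t$
from $i$ to a vertex of $x$}\,\}.
\]
This set contains $x$, and the parents of its members lie in $t\cup\An_t(x)$.

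\begin{defn}\label{def:effect}
The \emph{causal effect} $[x\|t]:t\to x$ is represented by the following diagram
$\Gamma_{[x\|t]}$. Take one input for each $i\in t$ and one node $\kappa_i$ for
each $i\in\An_t(x)$. Follow each of these by a multiplier that sends one copy of
$i$ to $\kappa_j$ for every child $j\in\An_t(x)$ of $i$, and one copy to the
output if $i\in x$.
\end{defn}

This is \cite[Definition~3.6]{YZ}, which follows \cite{Fong}: the graph
$G_{t\to x}$ used there has vertex set $t\cup\An_t(x)$, and its arrows are the
arrows of $G$ that end in $\An_t(x)$. Reordering $t$ or $x$ only composes
$[x\|t]$ with symmetries.

\section{Decomposition of effects and the generic do-calculus}\label{sec:proof}

Our first lemma shows that two morphisms are equal, and our second that they are
different.

\begin{lem}\label{lem:wiring}
Let $t$, $x$ be disjoint singular variables. A string diagram $t\to x$ whose
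mechanism nodes are the $\kappa_i$ with $i\in\An_t(x)$, each occurring once,
represents $[x\|t]$.
\end{lem}

\begin{proof}
Traced backward through duplicates, a wire labelled $i$ leads to an input $i$ or
to a node $\kappa_i$. There is only one such source, because $t$ is singular and
disjoint from $\An_t(x)$. So the wires labelled $i$ form a single multiplier. It
must supply every place where $i$ is required, namely $\kappa_j$ for each child
$j\in\An_t(x)$ of $i$, and the output if $i\in x$. This is the wiring of
Definition~\ref{def:effect}.
\end{proof}

\begin{defn}
The \emph{coin model} $F:\cau(G)\to\mathsf{FinStoch}$ sends each vertex to
$\{0,1\}$, and each mechanism to the operation that multiplies its input bits
together with a fresh fair random bit, its \emph{coin}. The \emph{weight} of a
morphism $f$ of $\cau(G)$ is the matrix entry
\[
\omega(f)=F(f)(1,\dots,1\mid 1,\dots,1).
\]
\end{defn}

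\begin{lem}\label{lem:coins}
If $f$ has a string diagram with $m$ mechanism nodes, each having a directed
path to an output, then $\omega(f)=2^{-m}$. In particular,
$\omega([x\|t])=2^{-|\An_t(x)|}$.
\end{lem}

\begin{proof}
Run the diagram with all inputs equal to $1$. If all $m$ coins are $1$, every
wire carries $1$. If some coin is $0$, its node emits $0$. Duplicates and
mechanisms pass on any $0$ they receive, so some output is $0$. Thus the outputs
are all $1$ exactly when the $m$ independent coins are all $1$. The diagram
$\Gamma_{[x\|t]}$ satisfies the hypothesis by the definition of $\An_t(x)$.
\end{proof}

From here on, $u$, $v$, $w$ are pairwise disjoint singular variables, possibly
empty, and
\[
A=\An_u(v),\qquad B=\An_{vu}(w).
\]
A directed path to $vw$ in $G-u$ either meets $v$, or avoids $v$ and ends in
$w$. Therefore
\begin{equation}\label{eq:union}
\An_u(vw)=A\cup B.
\end{equation}

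\begin{defn}[{\cite[Definition~4.7]{YZ}}]
Let $a\in v$ and $b\in w$. A \emph{forward trek} from $a$ to $b$ is a directed
path from $a$ to $b$. A \emph{backward trek} from $a$ to $b$ is a pair of
directed paths, $p$ from some vertex $k\ne a$ to $a$ and $q$ from $k$ to $b$,
that share only $k$. (The case $k=b$ is a directed path from $b$ to $a$.) A trek
is \emph{proper} if $a$ and $b$ are its only vertices in $vw$.

The variable $v$ is \emph{forward-$t$-separated} (respectively,
\emph{backward-$t$-separated}) from $w$ by $u$ if all proper forward
(respectively, backward) treks from $v$ to $w$ meet $u$. When both conditions
hold, $v$ and $w$ are \emph{$t$-separated} by $u$.
\end{defn}

\begin{lem}\label{lem:trek}
The variable $v$ is backward-$t$-separated from $w$ by $u$ if and only if
$A\cap B=\emptyset$.
\end{lem}

\begin{proof}
Let $(p,q)$ be a proper backward trek that avoids $u$. Its only vertex in $v$ is
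$a$, which is not on $q$. So $p$ shows that $k\in A$, and $q$ shows that
$k\in B$.

Conversely, suppose $A\cap B\neq\emptyset$, and let $k$ be its last vertex in
the topological order. Take a directed path $p$ in $G-u$ from $k$ to $v$,
stopped at its first vertex in $v$. Take a directed path $q$ in $G-vu$ from $k$
to $w$, stopped at its first vertex in $w$. As $k\notin v$, the path $p$ has
positive length. Its vertices after $k$ lie in $A$, and hence outside $B$ by the
choice of $k$. Since $B$ contains $w$ and all of $q$, these vertices lie neither
in $w$ nor on $q$. Thus $(p,q)$ is a proper backward trek that avoids $u$.
\end{proof}

The effect $[vw\|u]$ is called \emph{decomposable over $v$} if
\begin{equation}\label{eq:decomp}
[vw\|u]=[v\|u]\rhd[w\|vu].
\end{equation}

\begin{thm}[{\cite[Theorem~4.8]{YZ}}]\label{thm:main}
Equation \eqref{eq:decomp} holds in $\cau(G)$ if and only if $v$ is
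backward-$t$-separated from $w$ by $u$.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:trek}, we must show that \eqref{eq:decomp} is equivalent to
$A\cap B=\emptyset$.

The right side of \eqref{eq:decomp} has a diagram with one mechanism node for
each element of $A$ and one for each element of $B$. If $A\cap B=\emptyset$, it
represents $[vw\|u]$ by \eqref{eq:union} and Lemma~\ref{lem:wiring}.

Conversely, assume \eqref{eq:decomp} and take weights. By \eqref{eq:entries} we
have $\omega(f\rhd g)=\omega(f)\,\omega(g)$, so \eqref{eq:union} and
Lemma~\ref{lem:coins} give
\[
2^{-|A\cup B|}=2^{-|A|}\,2^{-|B|}.
\]
Hence $A\cap B=\emptyset$.
\end{proof}

\begin{exam}
In the graph $v\leftarrow k\to w$ with $u$ empty, $A=\{k,v\}$ and $B=\{k,w\}$.
The left side of \eqref{eq:decomp} has weight $1/8$. The right side runs
$\kappa_k$ twice and has weight $1/16$.
\end{exam}

The main theorem is now proved. For its two companions, put $C=\An_u(w)$. Then
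$B\subseteq C$ and $\An_u(vw)=A\cup C$. A shortest directed path from $v$ to $w$
in $G-u$ is a proper forward trek, and every directed path to $w$ in $G-u$ lies
within $C$. Consequently
\begin{equation}\label{eq:forward}
\text{$v$ is forward-$t$-separated from $w$ by $u$}
\iff v\cap C=\emptyset \iff B=C.
\end{equation}

\begin{thm}[{\cite[Theorem~4.10]{YZ}}]\label{thm:screen}
The screening-off equation
\begin{equation}\label{eq:screen}
[w\|vu]=\epsilon_v\otimes[w\|u]
\end{equation}
holds if and only if $v$ is forward-$t$-separated from $w$ by $u$.
\end{thm}

\begin{proof}
If $B=C$, then Lemma~\ref{lem:wiring} gives \eqref{eq:screen}. Conversely,
taking weights in \eqref{eq:screen} gives $2^{-|B|}=2^{-|C|}$, and so $B=C$
because $B\subseteq C$. Now apply \eqref{eq:forward}.
\end{proof}

Conditional independence is defined through marginals, so we compute these
first. The result is also found in \cite[Lemma~4.5]{YZ}.

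\begin{lem}\label{lem:marginal}
The marginals of $[vw\|u]$ are $[v\|u]$ and $[w\|u]$.
\end{lem}

\begin{proof}
Discard the outputs $w$ of $\Gamma_{[vw\|u]}$, and treat the nodes $\kappa_i$
with $i\notin A$ in reverse topological order. Such an $i$ is not in $v$ and has
no child in $A$. So, when its turn comes, $\kappa_i$ feeds a multiplier with no
outputs. By Remark~\ref{rem:tree} and \eqref{eq:discard}, the node and the
multiplier can be replaced by discards on the inputs of the node. The final
diagram represents $[v\|u]$ by Lemma~\ref{lem:wiring}. The other marginal is
obtained by exchanging $v$ and $w$.
\end{proof}

\begin{thm}[{\cite[Theorem~4.11]{YZ}}]\label{thm:indep}
Conditional independence of $v$ and $w$ given $u$ over $[vw\|u]$ is equivalent
to their $t$-separation by $u$.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:trek} and \eqref{eq:forward}, $t$-separation means that
$A\cap B=\emptyset$ and $B=C$. This implies $A\cap C=\emptyset$. The converse
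holds by \eqref{eq:forward}, since $B\subseteq C$ and $v\subseteq A$. By
Lemma~\ref{lem:marginal}, conditional independence means that
\begin{equation}\label{eq:indep}
[vw\|u]=\langle[v\|u],[w\|u]\rangle.
\end{equation}
If $A\cap C=\emptyset$, this follows from Lemma~\ref{lem:wiring}. Conversely,
taking weights in \eqref{eq:indep} gives $2^{-|A\cup C|}=2^{-|A|}2^{-|C|}$, so
$A\cap C=\emptyset$.
\end{proof}

Equations \eqref{eq:indep}, \eqref{eq:decomp}, and \eqref{eq:screen}, under
their separation conditions, are Rules 1, 2, and 3 of the generic do-calculus.
A strong Markov functor preserves the operations that occur in them, so the
rules hold in every model of $\cau(G)$, as stated in
\cite[Corollary~4.12]{YZ}.

\section{Conditionals and the probabilistic do-calculus}\label{sec:more}

Yin and Zhang state, and leave for later, the fact that a conditional of
$[vw\|u]$ over $v$ can only be $[w\|vu]$ \cite[\S4]{YZ}. It follows from an
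extremal property of the weight.

\begin{prop}\label{prop:max}
Let $t$, $x$ be disjoint singular variables. Every morphism $g:t\to x$ in
$\cau(G)$ satisfies $\omega(g)\le 2^{-|\An_t(x)|}$, with equality only for
$g=[x\|t]$.
\end{prop}

\begin{proof}
Choose a diagram of $g$ with the least possible number $m$ of mechanism nodes.
Suppose that some of them have no directed path to an output. By acyclicity, one
of these has no mechanism node downstream. It feeds a multiplier with no
outputs, so Remark~\ref{rem:tree} and \eqref{eq:discard} remove it, contrary to
minimality. Hence $\omega(g)=2^{-m}$ by Lemma~\ref{lem:coins}.

A wire labelled $j\notin t$ originates from a node $\kappa_j$, and that node
receives a wire for each parent of $j$. Given $i\in\An_t(x)$, apply this
observation repeatedly, moving backward along a directed path from $i$ to $x$ in
$G-t$. It shows that $\kappa_i$ occurs in the diagram. So $m\ge|\An_t(x)|$, and
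in the case of equality Lemma~\ref{lem:wiring} gives $g=[x\|t]$.
\end{proof}

\begin{cor}
The effect $[vw\|u]$ has a conditional over $v$ in $\cau(G)$ if and only if $v$
is backward-$t$-separated from $w$ by $u$. The conditional is then unique and
equals $[w\|vu]$.
\end{cor}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:marginal}.
If $g$ is any conditional, then $[vw\|u]=[v\|u]\rhd g$, and so
\[
2^{-|A\cup B|}=2^{-|A|}\,\omega(g)\le 2^{-|A|-|B|}\le 2^{-|A\cup B|}.
\]
Both inequalities must be equalities. The first gives $g=[w\|vu]$ by
Proposition~\ref{prop:max}, and the second gives $A\cap B=\emptyset$.
\end{proof}

The probabilistic do-calculus is usually stated for positive distributions. The
coin model has zero entries, but a small perturbation removes them.

\begin{cor}
There is a single causal Bayesian network on $G$, with binary variables and
strictly positive mechanisms, in which every instance of \eqref{eq:decomp},
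\eqref{eq:screen}, or \eqref{eq:indep} holds exactly when its separation
condition does.
\end{cor}

\begin{proof}
Replace each entry $r$ of each $F(\kappa_i)$ by $(1-\eta)r+\eta/2$, where
$0<\eta<1$. The separated instances hold in every model. For each of the
finitely many others, the difference between the all-ones entries of the two
sides is a polynomial in $\eta$. The proofs above show that it is nonzero at
$\eta=0$. Any sufficiently small $\eta$ therefore works.
\end{proof}

\begin{rem}
It is shown in \cite[\S5]{YZ} that, for positive distributions, the
probabilistic forms of Rules 2 and 3 recover the truncated factorization, and
with it Pearl's full calculus. In the present notation this goes as follows.
List $V\smallsetminus t$ in topological order as $i_1,\dots,i_n$. For $u=t$,
$v=i_1\cdots i_{r-1}$, and $w=i_r$, we have $A=v$ and $B=\{i_r\}$. Hence
\[
P(i_1\cdots i_n\mid do(t))
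=\prod_r P(i_r\mid do(i_1\cdots i_{r-1}t))
=\prod_r P(i_r\mid do(\pa(i_r)))
=\prod_r P(i_r\mid \pa(i_r)).
\]
The first step is Rule 2, applied repeatedly. The second is Rule 3 with
$u=\pa(i_r)$, where $C=\{i_r\}$. The third is Rule 2 with $u$ empty and
$v=\pa(i_r)$, where $B=\{i_r\}$ and $i_r\notin A$ by acyclicity.
\end{rem}

\section{Conclusion}

The three separation conditions of Yin and Zhang amount to $A\cap B=\emptyset$,
$B=C$, and $A\cap C=\emptyset$. Each says that the two sides of the
corresponding equation use the same mechanisms, once each. When it holds, the
labels force the wiring and the sides agree. When it fails, the right side
tosses more coins than the left. Thus an instance of the generic do-calculus is
valid in all causal models as soon as it holds at one matrix entry of the coin
model.

\begin{thebibliography}{99}

\bibitem{BES} N. Beerenwinkel, N. Eriksson, and B. Sturmfels,
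\emph{Conjunctive Bayesian networks}, Bernoulli \textbf{13} (2007), 893--909.

\bibitem{Fong} B. Fong, \emph{Causal theories: A categorical perspective on
Bayesian networks}, Master's thesis, University of Oxford, 2012,
arXiv:1301.6201.

\bibitem{Fritz} T. Fritz, \emph{A synthetic approach to Markov kernels,
conditional independence and theorems on sufficient statistics}, Adv. Math.
\textbf{370} (2020), 107239.

\bibitem{FK} T. Fritz and A. Klingler, \emph{The $d$-separation criterion in
categorical probability}, J. Mach. Learn. Res. \textbf{24} (2023),
arXiv:2207.05740.

\bibitem{FL} T. Fritz and W. Liang, \emph{Free gs-monoidal categories and free
Markov categories}, Appl. Categ. Structures \textbf{31} (2023),
arXiv:2204.02284.

\bibitem{GP} D. Geiger and J. Pearl, \emph{On the logic of causal models},
Uncertainty in Artificial Intelligence 4, North-Holland, 1990, pp.~3--14.

\bibitem{JKZ} B. Jacobs, A. Kissinger, and F. Zanasi, \emph{Causal inference by
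string diagram surgery}, Foundations of Software Science and Computation
Structures, Springer, 2019, pp.~313--329.

\bibitem{JS} A. Joyal and R. Street, \emph{The geometry of tensor calculus, I},
Adv. Math. \textbf{88} (1991), 55--112.

\bibitem{LDLL} S. L. Lauritzen, A. P. Dawid, B. N. Larsen, and H.-G. Leimer,
\emph{Independence properties of directed Markov fields}, Networks \textbf{20}
(1990), 491--505.

\bibitem{LT} R. Lorenz and S. Tull, \emph{Causal models in string diagrams},
2023, arXiv:2304.07638.

\bibitem{Meek} C. Meek, \emph{Strong completeness and faithfulness in Bayesian
networks}, Proceedings of the Eleventh Conference on Uncertainty in Artificial
Intelligence, 1995, pp.~411--418.

\bibitem{Pearl88} J. Pearl, \emph{Probabilistic reasoning in intelligent
systems}, Morgan Kaufmann, 1988.

\bibitem{Pearl95} J. Pearl, \emph{Causal diagrams for empirical research},
Biometrika \textbf{82} (1995), 669--710.

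\bibitem{Yin} Y. Yin, \emph{A graphical construction of free Markov
categories}, 2022, arXiv:2204.04920.

\bibitem{YZ} Y. Yin and J. Zhang, \emph{Markov categories, causal theories, and
the do-calculus}, Studies in Logic \textbf{14} (2021), no.~6, 1--24. Statement
numbers refer to arXiv:2204.04821.

\end{thebibliography}

\end{document}
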